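# A Sharp Spectral Threshold for Global Minimization of 4th-Order Polynomial and Log-Sum-Exp Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Canonical duality solves a nonconvex problem built from quadratic forms when the dual matrix $G$ at the solution is positive definite. This paper shows how far into the indefinite region the problem remains tractable. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $G$, and fix $k$. We prove that all critical points with $\lambda_{k+1}>0$ and $\lambda_1+\lambda_{k+1}\ge0$ can be approximated in randomized polynomial time. The number of nonlinear terms is arbitrary, and $G$ need not be known. The condition is sharp: for every $\theta>1$, finding a global minimizer is NP-hard under the promise $\lambda_1+\theta\lambda_2\ge0$. Verifying global optimality is coNP-hard for every $\theta>0$, so the tractable region is strictly larger than the region where efficient relaxations can be exact. For Boolean quadratic programs, the same threshold governs exact solvability.

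## 1 Introduction

We consider the problem

$$(\mathcal P):\quad\min_{x\in\mathbb R^n}\Pi(x)=\tfrac12x^TAx-f^Tx+\frac1\beta\log\Big[1+\sum_{i=1}^pe^{\beta(\frac12x^TQ_ix+d_i)}\Big]+\sum_{i=1}^r\frac{\alpha_i}2\big(\tfrac12x^TB_ix+c_i\big)^2,$$

where $A,Q_i,B_i$ are symmetric and $\alpha_i,\beta>0$. The quartic terms include double-well potentials, and the logarithmic term is a smoothed maximum of quadratics. The gradient of $\Pi$ is $G(x)x-f$, where

$$G(x)=A+\sum_i\tau_iQ_i+\sum_i\sigma_iB_i$$

and $(\tau,\sigma)$ is the canonical dual vector of $x$, defined in Section 2.

Chen and Gao [6] showed that a critical point with $G\succ0$ is a global minimizer and can be computed from a concave dual problem. For two cases with a single nonlinear term, they gave conditions separating these easy instances from the others. They left open both the general case and the sorting of critical points with indefinite $G$. Gao [8] discusses conjectures that relate canonical duality to NP-hardness.

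The condition $G\succeq0$ also underlies exactness results for semidefinite relaxations [7, 19]. Outside this region, algorithms are known for a fixed number of quadratic constraints [5], for quadratic objectives with few negative eigenvalues over polytopes [18], and for graphs of low threshold rank [1, 4]. In all these cases a low-dimensional structure is visible in the input. Here the number of terms is unrestricted, and the negative directions of $G$ depend on the unknown solution.

Our purpose is to locate the boundary of tractability in terms of the spectrum of $G$. We say that a critical point has **type $(k,\theta)$** if

$$\lambda_{k+1}(G)>0\quad\text{and}\quad\lambda_1(G)\ge-\theta\,\lambda_{k+1}(G).$$

For fixed $k\ge1$ we obtain the following classification. "Polynomial" includes polynomial dependence on the ratio of the search radius to the accuracy.

| Range | Finding a global minimizer of this type | Verifying global optimality |
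|---|---|---|
| $\theta=0$ | polynomial | follows from $G\succeq0$ |
| $0<\theta<1$ | polynomial, deterministic | coNP-hard |
| $\theta=1$ | polynomial, randomized | coNP-hard |
| $\theta>1$ | NP-hard | coNP-hard |

The algorithms approximate every critical point of the given type, including saddles. Thus the number of eigenvalues below $|\lambda_1|$ sorts the indefinite critical points into layers of controlled size and cost.

Several tools have precedents. Branching on eigenvectors of a relaxed covariance appears in [2, 16], and enumeration of a known subspace is combined with a semidefinite program in [1]. Spread-out relaxed solutions are used for list decoding in [11]. Repeated Gaussian sampling to amplify a correlation appears in [3]. The hard instances use expander codes [17] with a sum-of-squares proof of distance, as in [10]; the form of the certificate is suggested by [15].

Section 2 derives the inequality behind the algorithms. The threshold theorem is stated and proved in Section 3. Section 4 treats Boolean and minimax problems, Section 5 gives examples, and Section 6 concludes. The hard instances are constructed in the Appendix.

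## 2 Shifted dual problem and a covariance inequality

Let $\langle\cdot,\cdot\rangle$ be the trace inner product. Let $\Lambda(X)$ be the vector with entries $\frac12\langle Q_i,X\rangle$ and $\frac12\langle B_i,X\rangle$. Then

$$\Pi(x)=\tfrac12x^TAx-f^Tx+V(\Lambda(xx^T))$$

for a smooth convex function $V$. For $\zeta=(\tau,\sigma)$ put $G_a(\zeta)=A+\sum\tau_iQ_i+\sum\sigma_iB_i$. The dual vector of $x$ is $\zeta=\nabla V(\Lambda(xx^T))$, and the canonical dual function is $\Pi^d(\zeta)=-\frac12f^TG_a(\zeta)^{-1}f-V^*(\zeta)$.

For a pair $Z=(\mu,X)$ of a vector and a symmetric matrix, define

$$\Sigma=X-\mu\mu^T,\qquad\Phi(Z)=\tfrac12\langle A,X\rangle-f^T\mu+V(\Lambda(X)).$$

Let $\bar x$ be a critical point of $\Pi$. Throughout, we write

$$G=G(\bar x),\qquad\bar Z=(\bar x,\bar x\bar x^T),\qquad h=\bar x-\mu.$$

The function $\Phi$ is convex, its gradient at $\bar Z$ is $(-f,\frac12G)$, and $f=G\bar x$. Hence

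$$\Phi(Z)\ge\Phi(\bar Z)+\tfrac12\langle G,\Sigma+hh^T\rangle.\tag{1}$$

The algorithms use only (1) and the convexity of $\Phi$.

We search in a ball $|x|\le R$. Rescaling preserves types, so in their analysis we take $R=1$ and work in the compact convex set

$$\mathcal M=\{Z:\ \Sigma\succeq0,\ \operatorname{tr}X\le1\}.$$

**Theorem 1 (Covariance Inequality).** Let $\mathcal K\subseteq\mathcal M$ be convex and contain $\bar Z$. Let $\gamma>0$, $0<\eta\le1$ and $0\preceq H\preceq I$. If $Z\in\mathcal K$ minimizes the convex function $\Phi-\frac\gamma2\langle H,\Sigma\rangle$ over $\mathcal K$ with error at most $\gamma\eta^2$, then

$$\langle G-\gamma H,\Sigma\rangle+h^T(G+\gamma H)h\le6\gamma\eta.\tag{2}$$

**Proof.** The point $(1-\eta)Z+\eta\bar Z$ lies in $\mathcal K$, and its covariance is $(1-\eta)\Sigma+\eta(1-\eta)hh^T$. By convexity and (1), its objective value exceeds that of $Z$ by at most

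$$-\frac\eta2\Big[\langle G,\Sigma+hh^T\rangle-\gamma\langle H,\Sigma\rangle+\gamma(1-\eta)h^THh\Big].$$

This quantity is therefore at least $-\gamma\eta^2$. Since $h^THh\le4$, inequality (2) follows. □

For $H=I$ and without the trace bound, the Lagrangian dual of this minimization is

$$\max\{\Pi^d(\zeta):G_a(\zeta)\succeq\gamma I\},$$

and $\Sigma/2$ is the multiplier of the matrix constraint. If $G\succeq-\gamma I$, the second term in (2) is nonnegative. Any appreciable variance must then be correlated with the eigenvectors of $G$ whose eigenvalues are at most about $\gamma$. In this way, shrinking the positive dual region reveals critical points that lie outside it.

## 3 Threshold theory

Fix $R>0$ and $L\ge1$. Let $\mathcal X(k,\theta)$ be the set of critical points of type $(k,\theta)$ with $|x|\le R$ and $2^{-L}\le\lambda_{k+1}\le2^L$. An *$\varepsilon$-cover* of a set is a list containing a point within distance $\varepsilon$ of each of its elements.

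A *convex problem* means a convex minimization or a convex-concave saddle problem in $O(n^2)$ variables. Suppose its bounded feasible sets contain balls of radius $r_0$. The ellipsoid method then returns feasible points with objective error, or duality gap, at most $\tau_0$. Its cost is polynomial in the dimension and in the logarithms of $1/r_0$, $1/\tau_0$ and bounds on the data [14]. A call that does not finish in this time is declared failed.

Running times count real arithmetic operations, with $\exp$, $\log$, eigendecomposition and Gaussian sampling available. Hardness statements concern rational data in the bit model. The letter $C$ denotes absolute constants.

Given $0<\eta\le1$ and an integer $J$, a **slice** is specified by orthonormal vectors $v_1,\dots,v_j$, with $j\le J$, and numbers $b_i$ in the grid $(\eta/J)\mathbb Z\cap[-2,2]$:

$$\mathcal K=\Big\{Z\in\mathcal M:\ \sum_i\big(v_i^TXv_i-2b_iv_i^T\mu+b_i^2\big)\le\eta^2\Big\}.$$

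It is *correct* for $\bar x$ if $|v_i^T\bar x-b_i|\le\eta/(2J)$ for all $i$. Let $E$ be the orthogonal projection onto $\{v_1,\dots,v_j\}^\perp$. The *free eigenvectors* of $Z$ are an orthonormal eigenbasis of $E\Sigma E$ on that subspace, in decreasing order of eigenvalue.

Three lemmas are needed.

**Lemma 2.** If $Z,Z'\in\mathcal K$ and $0\preceq P\preceq I$, then

$$|\langle P,\Sigma-E\Sigma E\rangle|\le2\eta,\qquad|(I-E)(\mu-\mu')|\le2\eta.$$

A correct slice contains $\bar Z$ and a ball of radius $\eta^2/(CJn)$.

**Proof.** The sum defining $\mathcal K$ equals $\langle I-E,\Sigma\rangle+\sum_i(v_i^T\mu-b_i)^2$. This gives the second estimate, and also $\|(I-E)\Sigma^{1/2}\|_F\le\eta$. Since $\|\Sigma^{1/2}\|_F\le1$, both terms of

$$\Sigma-E\Sigma E=(I-E)\Sigma+E\Sigma(I-E)$$

have trace norm at most $\eta$. This gives the first estimate.

For a correct slice, the defining sum is at most $\eta^2/4$ at $\bar Z$, and at most $9J$ on $\mathcal M$. The set $\mathcal M$ contains a ball of radius $1/(Cn)$ about $(0,I/(2n))$. Shrinking this ball toward $\bar Z$ by the factor $\eta^2/(18J)$ puts it inside $\mathcal K$. □

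For the hardness statements, let $F(x)=\frac12x^TAx-f^Tx+\text{const}$. Up to a constant,

$$\Pi_\alpha(x)=F(x)+\alpha\sum_i(x_i^2-1)^2$$

is an instance of $(\mathcal P)$. At a critical point with no zero coordinate, its dual matrix equals

$$G_F(x)=A+\operatorname{Diag}\big((f-Ax)_i/x_i\big).\tag{3}$$

We also use (3) to define $G_F$ at every sign vector.

**Lemma 3.** If $\alpha>\|A\|$ and $\hat x$ is a sign vector nearest to $x$, then

$$\Pi_\alpha(x)\ge F(\hat x)-\frac{|\nabla F(\hat x)|^2}{\alpha}+\frac\alpha4|x-\hat x|^2.$$

**Proof.** Put $e=x-\hat x$. We have $(x_i^2-1)^2\ge e_i^2$. Expand $F$ at $\hat x$, and use $\frac12e^TAe\ge-\frac\alpha2|e|^2$ and $\nabla F^Te\ge-|\nabla F|^2/\alpha-\frac\alpha4|e|^2$. □

A *formula* is a collection of triples of Boolean variables. It is *satisfiable* if some assignment makes exactly one variable in each triple true. Deciding satisfiability is NP-complete [9, LO4]. The next lemma is proved in the Appendix.

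**Lemma 4.** Fix a rational $\delta\in(0,\frac14)$. From a formula one can construct in polynomial time a rational quadratic $F$ with the following properties.

(a) At each sign vector, $F=0$ or $F\ge1$.

(b) A sign vector with $F=0$ exists if the formula is satisfiable. Specified coordinates of any such vector form a satisfying assignment.

(c) At each such vector, $G_F\succeq(1-2\delta)I-(2+\delta)\ell\ell^T$ for some unit vector $\ell$.

We now state the main result.

**Theorem 5 (Threshold Theorem).** Let $1\le k<n$ and $0<\varepsilon\le R/2$.

1. If $0\le\theta<1$ and $\delta=1-\theta$, a deterministic algorithm computes an $\varepsilon$-cover of $\mathcal X(k,\theta)$. The size of the cover and the number of convex problems solved are at most
$$\big(kR/(\delta\varepsilon)\big)^{Ck/\delta}.$$
2. If $\theta=1$, a randomized algorithm does the same with probability at least $1-e^{-n}$, with the bound
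$$L^2(nR/\varepsilon)^{Ck^2}.$$
3. For fixed $\theta>1$, it is NP-hard to produce a list containing a point within distance $\frac12$ of a global minimizer. This holds under the promise that all global minimizers lie in $\mathcal X(1,\theta)$, with $R=2\sqrt n$ and $L$ polynomial in the input length.
4. For fixed $\theta>0$, it is coNP-hard to decide whether a given critical point of type $(1,\theta)$ is a global minimizer.

Statements 3 and 4 hold already for the functions $\Pi_\alpha$.

**Proof.**

**1.** Take $R=1$, and set $a=\delta/4$, $J=\lceil k/a\rceil$ and $\eta=\delta\varepsilon^2/20$. We build a tree of slices of depth $J$, with root $\mathcal M$.

At a slice $\mathcal K$, do the following for every $s\in(\eta^2/2)\mathbb Z\cap[-\eta^2,1]$. Minimize $\Phi$ over the convex set $\mathcal K\cap\{\operatorname{tr}\Sigma\ge s\}$, with error at most $\eta^2/4$ times the known lower bound on $\lambda_{k+1}$. If the call succeeds, add its mean $\mu$ to the list. Create a child for each of its first $J$ free eigenvectors $v$ and each grid number $b$, by appending $(v,b)$ to the slice.

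The total number of calls is at most $(CJ/\eta)^{CJ}$, which gives the stated bound.

Fix $\bar x\in\mathcal X(k,\theta)$ and a correct slice $\mathcal K$. Put $\lambda=\lambda_{k+1}$ and $\gamma=(1-\delta/2)\lambda$. Let $P$ project onto the first $k$ eigenvectors of $G$. Then

$$G-\gamma I\succeq\lambda\big(\tfrac\delta2I-2P\big),\qquad G+\gamma I\succeq\tfrac\delta2\lambda I.$$

Let $Z^*$ minimize $\Phi-\frac\gamma2\operatorname{tr}\Sigma$ over $\mathcal K$. Some grid value $s$ satisfies $\eta^2/2\le\operatorname{tr}\Sigma^*-s\le\eta^2$. Shrinking the ball of Lemma 2 toward $Z^*$ by the factor $\eta^2/(Cn)$ gives a feasible ball, so the call for this $s$ succeeds. Its output $Z$ minimizes $\Phi-\frac\gamma2\operatorname{tr}\Sigma$ over $\mathcal K$ with error at most $\lambda\eta^2/4+\gamma\eta^2/2\le\gamma\eta^2$. Theorem 1 yields

$$\tfrac\delta2\big(\operatorname{tr}\Sigma+|h|^2\big)\le2\langle P,\Sigma\rangle+6\eta.\tag{4}$$

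Call a unit vector $v$ *good* if $v^TPv>a$. Suppose none of the first $J$ free eigenvectors $u_i$ is good. Write $s_i$ for the eigenvalues, padded with zeros, and $p_i=u_i^TPu_i$, also padded with zeros. Since $\sum p_i\le k\le aJ$,

$$\langle P,E\Sigma E\rangle=\sum_ip_is_i\le ks_J+a\sum_{i\le J}(s_i-s_J)\le a\operatorname{tr}\Sigma.$$

Lemma 2 and (4) now give $\frac\delta2|h|^2\le10\eta$, that is, $|h|\le\varepsilon$.

Hence a correct slice either supplies a point within $\varepsilon$ of $\bar x$, or has a correct child obtained by appending a good vector. There cannot be $J$ orthonormal good vectors, because $\operatorname{tr}P\le aJ$. So the first alternative occurs in the tree.

**2.** Again take $R=1$. Fix $\bar x\in\mathcal X(k,1)$ and put $\lambda=\lambda_{k+1}$. Choose $\gamma$ uniformly from a geometric grid of ratio $1+1/n$ covering the possible values of $\lambda$. With probability at least $1/(CnL)$ we have $\lambda\le\gamma\le(1+1/n)\lambda$. Assume that this occurs.

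Let $P_0$ project onto the first $k$ eigenvectors of $G$, and put $P=\frac12(1-\lambda/\gamma)I+(\lambda/\gamma)P_0$. Then

$$G\succeq\gamma(I-2P),\qquad0\preceq P\preceq I,\qquad\operatorname{tr}P\le k+1.\tag{5}$$

Set

$$a=\tfrac1{800},\quad J=800(k+1),\quad\rho_0=\varepsilon\sqrt{a/n},\quad\eta=\rho_0^2/10,\quad T=\lceil\log_2(1/\rho_0)\rceil.$$

As before, $v$ is *good* if $v^TPv>a$, and there cannot be $J$ orthonormal good vectors.

*(a) One saddle problem.* Define

$$\mathcal Y=\{Y:0\preceq Y\preceq aI,\ \operatorname{tr}Y\le k+1\},\qquad\Psi(Z,Y)=\Phi(Z)-\tfrac\gamma2\langle I-2Y,\Sigma\rangle.$$

The function $\Psi$ is convex in $Z$ and affine in $Y$. To *solve on* a convex subset $\mathcal K'$ of a slice means to compute $(Z,Y)\in\mathcal K'\times\mathcal Y$ with

$$\max_{\mathcal Y}\Psi(Z,\cdot)-\min_{\mathcal K'}\Psi(\cdot,Y)\le\gamma\eta^2.$$

We claim that if $\bar Z\in\mathcal K'$ and no free eigenvector $u_i$ of $Z$ is good, then

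$$h^T(I-P)h\le h^TYh+6\eta.\tag{6}$$

Indeed, Theorem 1 with $H=I-2Y$, together with (5), gives

$$h^T(I-P)h\le h^TYh+\langle P-Y,\Sigma\rangle+3\eta.$$

The matrix $\tilde Y=\sum_i(u_i^TPu_i)u_iu_i^T$ belongs to $\mathcal Y$. By Lemma 2 and the bound on the gap,

$$\langle P,\Sigma\rangle\le\langle P,E\Sigma E\rangle+2\eta=\langle\tilde Y,\Sigma\rangle+2\eta\le\langle Y,\Sigma\rangle+3\eta.$$

This proves (6).

*(b) One phase.* Given a slice $\mathcal K$, solve on $\mathcal K$ to obtain a current pair $(Z,Y)$. For $i=0,\dots,T-1$, put $\rho=2^i\rho_0$ and perform these steps.

- Draw a centered Gaussian vector $z$ with covariance $W=Y+\frac anI$, and put $g=z/|z|$.
- Solve on $\{Z'\in\mathcal K:g^T(\mu'-\mu)\ge6\rho\}$, obtaining $(Z',Y')$. If the call fails, end the phase.
- With probability $\frac12$, make $(Z',Y')$ the current pair.

Record all means obtained. The *candidates* of the phase are all free eigenvectors obtained, and the normalizations of the nonzero vectors $E(\mu'-\mu)$. The phase is *successful* if it records a mean within $\varepsilon$ of $\bar x$ or produces a good candidate.

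We show that on a correct slice the phase is successful with probability at least $e^{-CkT}$. Let $\mathcal E_i$ be the event that, before step $i$, success has already occurred or the phase is still running with

$$h^TWh\ge(2^i\rho_0)^2.\tag{7}$$

The event $\mathcal E_0$ always holds, by the choice of $\rho_0$. The event $\mathcal E_T$ implies success, because $h^TWh\le8a<1$. It therefore suffices to prove $\Pr(\mathcal E_{i+1}\mid\mathcal E_i)\ge e^{-Ck}$.

Assume (7), and that success has not occurred. Decompose

$$z=\xi u+z',\qquad\xi=\frac{z^Th}{\sqrt{h^TWh}},\qquad u=\frac{Wh}{\sqrt{h^TWh}}.$$

Here $\xi$ is standard normal and independent of $z'$. Also $|u|^2\le\|W\|\le1/400$ and $\mathbb E|z'|^2\le k+2$. The Gaussian tail estimate and Markov's inequality show that, with probability at least $e^{-Ck}$,

$$\xi\ge40\sqrt{k+2}\quad\text{and}\quad|z'|\le2\sqrt{k+2}.$$

On this event $|z|\le\xi/10$, so $g^Th\ge10\rho$. Thus $\bar Z$ satisfies the new constraint with slack at least $4\rho$. Shrinking the ball of Lemma 2 toward $\bar Z$ by the factor $\rho$ shows that the call succeeds.

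Suppose that it produces no good candidate. Put $w=\mu'-\mu$ and $h'=\bar x-\mu'$. We have $|w|\ge6\rho$ and $|w-Ew|\le2\eta\le\rho/5$. For the seminorm $\|y\|_*=(y^T(I-P)y)^{1/2}$, it follows that

$$\|h\|_*+\|h'\|_*\ge\|w\|_*\ge\sqrt{1-a}\,\big(6\rho-\tfrac\rho5\big)-\tfrac\rho5\ge5\rho.$$

Inequality (6) applies to both pairs. Hence one of them satisfies

$$h^TYh\ge\tfrac{25}4\rho^2-6\eta\ge4\rho^2.$$

That pair is selected with probability at least $\frac12$, which gives $\mathcal E_{i+1}$.

*(c) The algorithm.* A *run* chooses $\gamma$, starts from $\mathcal M$, and performs up to $J$ phases. After each phase it appends a uniformly chosen candidate and a uniformly chosen grid number to the slice. It stops if there is no candidate. Finally, it outputs a uniformly chosen recorded mean.

A phase has at most $(T+1)(n+1)$ candidates, and $T\le C\log(n/\varepsilon)$. So, with probability at least $(n/\varepsilon)^{-Ck}$, a phase on a correct slice either records a mean within $\varepsilon$ of $\bar x$ or leads to a correct slice with one more good vector. The latter cannot happen $J$ times. A run therefore outputs a point within $\varepsilon$ of $\bar x$ with probability at least

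$$\pi_0=L^{-1}(n/\varepsilon)^{-Ck^2}.$$

Take a maximal subset of $\mathcal X(k,1)$ with pairwise distances greater than $2\varepsilon$. The $\varepsilon$-balls around its points are disjoint, so it has at most $1/\pi_0$ elements. After $\lceil\pi_0^{-1}(n+\log\pi_0^{-1})\rceil$ independent runs, all these balls have been hit with probability at least $1-e^{-n}$. The outputs then form a $3\varepsilon$-cover. Replacing $\varepsilon$ by $\varepsilon/3$ proves the statement.

**3.** Choose $\delta$ with $1+4\delta\le\theta(1-3\delta)$, and take $F$ from Lemma 4. Let $B$ bound $|\nabla F|$ on sign vectors, and take $\alpha>\max(\|A\|,B^2,4B)$.

Suppose the formula is satisfiable, so that $\min\Pi_\alpha\le0$. By Lemma 3, every global minimizer $x$ satisfies

$$F(\hat x)=0,\qquad|x-\hat x|\le2B/\alpha<\tfrac12.$$

By (3), a sufficiently large $\alpha$ of polynomial bit length also gives $\|G_F(x)-G_F(\hat x)\|\le\delta$. Lemma 4(c) then yields $\lambda_2\ge1-3\delta$ and $\lambda_1\ge-1-4\delta$, so the promise holds.

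Every point within $\frac12$ of $x$ has sign vector $\hat x$ and thus reveals a satisfying assignment. Running a putative algorithm for its allotted time and checking its list therefore decides satisfiability.

**4.** Given a formula with $N$ variables, take $K=\max(2,\lceil2N/\theta\rceil)$. For $y\in\mathbb R^N$ and $s\in\mathbb R^K$ with mean $\bar s$, define

$$F=\sum_{\{i,j,l\}}(y_i+y_j+y_l-\bar s)^2+\frac{|y|^2}{4N}+2\sum_j(s_j-\bar s)^2-\frac{\bar s^2}2,$$

where the first sum is over the triples. This form is at least $|(y,s)|^2/(4N)$ on the hyperplane $\bar s=0$, and at least $-|(y,s)|^2/(2K)$ everywhere.

Substitute $(y,s)=(\mathbf1-x)/2$. Then $x=\mathbf1$ is a critical point of $\Pi_\alpha$, with value $0$ and $G=\nabla^2F$. By the two bounds, it has type $(1,\theta)$.

If $y$ is a satisfying assignment and $s=\mathbf1$, then $F\le-\frac14$. At every other nonzero binary vector, $F\ge1/(4N)$, as one checks separately for $s=0$, $s=\mathbf1$ and nonconstant $s$. Let $B$ bound $|\nabla F|$ on sign vectors, and take $\alpha>\max(\|A\|,4NB^2)$. By Lemma 3, $\mathbf1$ is a global minimizer exactly when the formula is unsatisfiable. □

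If a global minimizer lies in $\mathcal X(k,1)$, the best point of the cover has objective error at most $\frac12\varepsilon^2\max_{|x|\le R}\|\nabla^2\Pi(x)\|$. On the other hand, fix $\theta>0$ and assume P $\ne$ NP. By the proof of statement 4, no generally valid polynomial-time lower bound is within $\frac18$ of the optimum on all instances with a global minimizer of type $(1,\theta)$.

## 4 Two special problems

Statements 1 and 2 of Theorem 5 apply to every convex $\Phi$ with computable values and subgradients, and to all pairs $(\bar x,G)$ satisfying (1). We give two applications.

### 4.1 A Boolean quadratic problem

Consider

$$(\mathcal P_1):\quad\min\{F(x)=\tfrac12x^TAx-f^Tx:\ x\in\{-1,1\}^n\}$$

with rational data. The type of a sign vector is defined through the matrix $G_F$ in (3).

**Proposition 6 (Exact Solutions).** If some optimal solution has type $(k,1)$, then $(\mathcal P_1)$ can be solved exactly in randomized time $n^{O(k^2)}$ times a polynomial in the input length. For every fixed $\theta>1$, the problem is NP-hard under the promise that all optimal solutions have type $(1,\theta)$.

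**Proof.** Take

$$\Phi(Z)=\tfrac12\langle A,X\rangle-f^T\mu+\tfrac12\sum_i\Big(|f_i|+\sum_j|A_{ij}|\Big)|X_{ii}-1|.$$

At each sign vector, $(-f,\frac12G_F)$ is a subgradient, so (1) holds. The matrix $G_F$ is rational of polynomial bit length. Its nonzero eigenvalues therefore have moduli between $2^{-L}$ and $2^L$ for a polynomial $L$.

Apply Theorem 5(2) with $R=\sqrt n$ and $\varepsilon=\frac12$, round the list to sign vectors, and select the best. Hardness follows from Lemma 4. □

### 4.2 A minimax problem

Consider

$$(\mathcal P_2):\quad\min_x\max_{1\le i\le m}q_i(x),\qquad q_i(x)=\tfrac12x^TA_ix-f_i^Tx+d_i.$$

A point is stationary if $\sum\tau_i\nabla q_i=0$ for some convex weights $\tau$ supported on the active indices. Every local minimizer is stationary. Its type is defined through $G=\sum\tau_iA_i$.

**Proposition 7 (Stationary Points).** Statements 1 and 2 of Theorem 5 hold for the stationary points of $(\mathcal P_2)$, for every $m$ and without smoothing.

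**Proof.** Put $\hat q_i(Z)=\frac12\langle A_i,X\rangle-f_i^T\mu+d_i$ and $\Phi=\max_i\hat q_i$. Then $\Phi\ge\sum\tau_i\hat q_i$, with equality at $\bar Z$. Since $G\bar x=\sum\tau_if_i$, this gives (1). □

The same argument covers the KKT points of any quadratically constrained problem $\min\{q_0:q_i\le0\}$. One takes $\Phi=\hat q_0+\omega\sum_i\max(\hat q_i,0)$, where $\omega$ bounds the multipliers, and $G$ is the Hessian of the Lagrangian.

## 5 Examples

**Example 1.** Minimize $x_1x_2+x_1+x_2$ over sign vectors. The optimum is $-1$, while the dual bound over $G_a\succeq0$ is $-\frac32$. At the minimizers $(1,-1)$ and $(-1,1)$, the eigenvalues of $G_F$ are $1\pm\sqrt2$. At the third minimizer $(-1,-1)$ they are $\pm1$. All three have type $(1,1)$.

With the constraints $X_{11}=X_{22}=1$, the shifted problem for $\gamma=1$ and $H=I$ has the solution

$$\mu=-\frac13\begin{pmatrix}1\\1\end{pmatrix},\qquad\Sigma=\frac89\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

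The leading eigenvector of $\Sigma$ is proportional to $(1,-1)$. Fixing $x_1-x_2$ at $2$, $-2$ or $0$ and solving again returns the three minimizers.

**Example 2.** Let $F(x)=\frac12(\mathbf1^Tx+n-2k+\frac12)^2$. Its Boolean minimizers are the $\binom nk$ vectors with exactly $k$ positive entries. At each of them,

$$G_F=\mathbf1\mathbf1^T-\tfrac12\operatorname{Diag}(x),$$

so each has type $(k,1)$. For $k=1$, these $n$ points lie in a ball of radius $2$ about $-\mathbf1$ and have pairwise distance $2\sqrt2$. Since (1) is preserved by translations, no dimension-free covering bound follows from it at $\theta=1$.

For $\theta>1$ the growth is much faster. With no triples, the construction in the Appendix gives $2^{n^{c}}$ Boolean minimizers of type $(1,\theta)$, where $c=c(\theta)>0$.

**Example 3.** For $\Pi(x)=\frac12\sum_{i>k}x_i^2$, every point of $\mathbb R^k\times\{0\}$ has type $(k,0)$. A cover needs at least $(R/\varepsilon)^k$ points. Hence the linear dependence on $k$ of the exponent in Theorem 5(1) is necessary.

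## 6 Conclusions

In the scale of types $(k,\theta)$, certification and search have different boundaries. Global optimality is automatic at $\theta=0$ and coNP-hard to verify for every $\theta>0$. Global minimizers can nevertheless be found up to and including $\theta=1$, and finding them is NP-hard for every larger fixed $\theta$. The types sort indefinite critical points by their number and their computational cost. No ordering of their objective values is asserted.

Two questions remain at $\theta=1$: whether the exponent $O(k^2)$ can be reduced to $O(k)$, and whether randomization is needed. The constants obtained here are large, so a practical algorithm at this endpoint would also require further work.

## Appendix

A *character* of an $\mathbb F_2$-vector space is a homomorphism to $\{\pm1\}$. Put $\nu=39/40$.

**Lemma 8.** Fix an odd positive integer $q$. In time polynomial in $N$, one can construct a basis of an $\mathbb F_2$-space $\mathcal C$, a list of characters $\chi=(\chi_1,\dots,\chi_d)$ with $\chi_1=1$, and a rational matrix $\Gamma\succeq0$ with the following properties. Some $N$ specified characters in the list take all $2^N$ sign patterns. Moreover, for $t=\frac1d\sum_i\chi_i$,

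$$(1-t)(\nu^q-t)=\chi^T\Gamma\chi\quad\text{on }\mathcal C.\tag{8}$$

**Proof.** By [13], one can construct a simple $258$-regular graph with $N'\ge N$ vertices, $N'$ polynomial in $N$, whose second largest eigenvalue is at most $2\sqrt{257}<258/8$. Take the Reed–Solomon code over $\mathbb F_{512}$ of length $258$, codimension $64$ and distance $65$.

Let $\mathcal C$ consist of the edge labelings for which the labels at every vertex, in a fixed order, form a codeword. Its dimension over $\mathbb F_{512}$ is at least $129N'-64N'\ge N$.

Call a function *local* if it depends only on the two codewords at the ends of one edge. Let $z_v$ indicate that the codeword at $v$ is zero, and put

$$t_0=\operatorname*{avg}_{uv}\big(\tfrac38z_u+\tfrac38z_v+\tfrac14z_uz_v\big),$$

where the average is over edges. Each $z_v$ is the average of all characters of the labels at $v$. Thus $t_0$ is the average of a list of $O(N')$ characters, with repetitions. This list contains $1$ and spans every local function. It also separates the points of $\mathcal C$, so it contains $N$ independent characters.

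Write $\phi\succeq\psi$ if $\phi-\psi$ is, on $\mathcal C$, a positive semidefinite rational quadratic form in this list. A rational local function that is nonnegative on all consistent pairs of codewords is $\succeq0$. Indeed, it is a nonnegative combination of local indicators, and each indicator is its own square.

Put

$$y_v=1-z_v,\quad\bar y=\operatorname*{avg}_vy_v,\quad\pi=\operatorname*{avg}_{uv}y_uy_v,\quad b=\operatorname*{avg}_{uv}|y_u-y_v|=2(\bar y-\pi).$$

Let $e_{uv}$ indicate a nonzero edge label. The local inequalities $y_uy_v\ge e_{uv}$ and $\operatorname{avg}_{u\sim v}e_{uv}\ge y_v/4$ give $\pi\succeq\bar y/4$. The eigenvalue bound and $y_v^2=y_v$ give $\bar y^2+\bar y/8\succeq\pi$. Hence $\bar y^2\succeq\bar y/8$.

Next, $b-b^2=\operatorname{avg}_{uv}(|y_u-y_v|-b)^2$ and $\pi\succeq0$, so $b^2\preceq b\preceq2\bar y$. For $\Delta=1-t_0=\bar y+b/8$ we obtain

$$\Delta^2=\tfrac12\bar y^2+\tfrac12\big(\bar y+\tfrac b4\big)^2-\tfrac{b^2}{64}\succeq\tfrac{\bar y}{32}\succeq\tfrac\Delta{40}.$$

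This says that $(1-t_0)(\nu-t_0)\succeq0$.

Now let $\chi$ list all ordered $q$-fold products of the listed characters, with a trivial character first. Then $t=t_0^q$, and

$$(1-t)(\nu^q-t)=(1-t_0)(\nu-t_0)\,s(t_0).$$

Here $s$ is a rational polynomial of degree $2q-2$, and it is positive on $\mathbb R$ because $q$ is odd. Every nonnegative rational polynomial in one variable is a sum of squares of rational polynomials [12]. For $s$ these have degree at most $q-1$. Multiplying the two representations gives (8). All the quadratic forms used are explicit, so the construction takes polynomial time. □

**Proof of Lemma 4.** Choose an odd $q$ with $\kappa:=2/(1-\nu^q)\le2+\delta$. Apply Lemma 8, with $N$ the number of variables of the formula.

*Step 1: a form vanishing on the code.* Define a symmetric matrix $M$ by

$$x^TMx=|x-x_1\mathbf1|^2-\frac\kappa d\big(\mathbf1^T(x-x_1\mathbf1)\big)^2+\kappa d\,x^T\Gamma x.$$

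Evaluating (8) at $0\in\mathcal C$ gives $\Gamma\mathbf1=0$, and so $M\mathbf1=0$. On $\mathcal C$ we have

$$\chi^TM\chi=d(1-t)\big[2-\kappa(1-\nu^q)\big]=0.$$

Partition the ordered pairs $(i,j)$ into classes according to the character $\chi_i\chi_j$. Distinct characters are linearly independent, so the entries of $M$ sum to zero over each class.

*Step 2: an affine space.* Introduce variables $o_{ij}^{uv}$ for all ordered pairs $(i,j)$ and all $u,v\in\{\pm1\}$. Put $p_{ij}=\sum_{u,v}uv\,o_{ij}^{uv}$. Let $\mathcal A$ be the set of $(x,o)$ for which $p_{ij}$ is constant on each class and

$$x_1=1,\qquad\sum_{u,v}o_{ij}^{uv}=1,\qquad\sum_{u,v}u\,o_{ij}^{uv}=x_i,\qquad\sum_{u,v}v\,o_{ij}^{uv}=x_j.$$

On $\mathcal A$ we have $o_{ij}^{uv}=\frac14(1+ux_i+vx_j+uv\,p_{ij})$, and therefore

$$\sum_{u,v}uv\,o_{ij}^{uv}(o_{ij}^{uv}-1)=\tfrac12(x_ix_j-p_{ij}).\tag{9}$$

Call a point of $\mathcal A$ a *vertex* if $x$ is a sign vector and $o$ is binary. At a vertex, $o_{ij}$ is the indicator of $(x_i,x_j)$, so $x_ix_j$ is constant on each class. Every element of $\mathcal C$ gives a vertex with $x=\chi$.

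*Step 3: diagonal multipliers.* For a vertex $(y,\bar o)$ define

$$\mathcal R_y=\sum_{i,j,u,v}\Big[2M_{ij}y_iy_j\,uv+\frac\delta d(2-uy_i-vy_j)\Big]o_{ij}^{uv}(o_{ij}^{uv}-1)-\delta\sum_i(x_i^2-1).$$

Put $h=x-y$, and let $\circ$ denote the entrywise product. On $\mathcal A$, the numbers $y_iy_jp_{ij}$ are constant on classes, so $\sum M_{ij}y_iy_jp_{ij}=0$. Using also (9), the equations of $\mathcal A$ and $M\mathbf1=0$, we find

$$\mathcal R_y=(y\circ h)^TM(y\circ h)-\delta|h|^2+\frac\delta d\sum_{i,j,u,v}(2-uy_i-vy_j)(o_{ij}^{uv})^2.$$

For each pair $(i,j)$, the factor $2-uy_i-vy_j$ is zero at the entry where $\bar o=1$, and at least $2$ at the other three. Thus $\mathcal R_y$ is, on $\mathcal A$, a homogeneous quadratic form in the displacement from the vertex. The four displacements for each pair sum to zero, and $h_1=0$. Hence

$$\mathcal R_y\ge(1-\delta)|h|^2-\frac\kappa d(y^Th)^2+\frac\delta{2d}|o-\bar o|^2.\tag{10}$$

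Take $K=\lceil8d/\delta\rceil$. Embed $\mathcal A$ in $\mathbb R^n$, where $n=Kd+4d^2$, by

$$w=(x,\dots,x,\,2o-\mathbf1),$$

with $K$ copies of $x$. The vertices become exactly the sign vectors in $\mathcal A$. Let $\mathcal T$ be the direction space of $\mathcal A$.

By its definition, $K\mathcal R_y=\sum_l\sigma_l(w_l^2-1)$. Here $\sigma_l=-\delta$ on the copies of $x$, and $\sigma_l$ is $K/4$ times the bracketed coefficient on the other coordinates. Put $D_y=\operatorname{Diag}(\sigma)$ and $\ell=(y,\dots,y,0)/\sqrt{Kd}$, and let $\bar w$ be the embedded vertex. The absence of a linear term in the displacement, together with (10), gives

$$D_y\bar w\perp\mathcal T,\qquad e^TD_ye\ge(1-\delta)|e|^2-\kappa(\ell^Te)^2\quad(e\in\mathcal T).\tag{11}$$

Each coordinate of $D_y\bar w$ is a function of a single pair $(y_i,y_j)$, and hence a linear function of $\bar o_{ij}$. Since $w_1=1$ on $\mathcal A$, we obtain one rational matrix $S$ such that $D_y\bar w=S\bar w$ at every vertex.

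*Step 4: the objective.* Let $E$ be the orthogonal projection onto $\mathcal T^\perp$, and let $w^0$ be the vertex given by $0\in\mathcal C$. Identify the variables of the formula with the $N$ independent coordinates in the first copy of $x$, with $-1$ meaning true. Define

$$F(w)=\frac\omega2|E(w-w^0)|^2-(Sw)^TE(w-w^0)+\sum_{\{i,j,l\}}(x_i+x_j+x_l-1)^2.$$

A sign vector outside $\mathcal A$ violates an integer equation with bounded coefficients and bounded support. Its distance from $\mathcal A$ is therefore at least a positive absolute constant. For a large $\omega$ of polynomial bit length, $F\ge1$ at all such vectors. At a vertex only the last sum remains. This proves (a) and (b).

At a vertex with $F=0$, we have $\nabla F=-ES\bar w=-D_y\bar w$. Hence

$$G_F(\bar w)=\nabla^2F+D_y\succeq\omega E-S^TE-ES+D_y.$$

Write $e=e_1+e_2$ with $e_1\in\mathcal T$ and $e_2\in\mathcal T^\perp$. By (11),

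$$e^T\big[G_F-(1-2\delta)I+\kappa\ell\ell^T\big]e\ge\delta|e_1|^2-2B|e_1||e_2|+(\omega-B)|e_2|^2,$$

where $B$ is any bound on $\|D_y\|+2\|S\|+1+\kappa$ that is uniform in $y$. Such a bound of polynomial bit length is available from the coefficients above. The right side is nonnegative once $\omega\ge B+B^2/\delta$. Since $\kappa\le2+\delta$, this proves (c). □
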